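# On the complexity of repeated separation: the axial assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Dokka, Mourtos and Spieksma separate the clique inequalities of the three-index assignment polytope in $O(T)$ time, where $T$ is the size of the support of the given point. We show that a routine which keeps information between calls need not read the support again. For the axial $k$-index polytope of order $n$, with $k$ fixed, we maintain a most violated clique inequality in $O(\log n)$ worst-case time per changed entry, after a linear-time set-up. For every fixed $p$, we do the same for all valid inequalities with nonnegative integer coefficients and right-hand side $p$, in $O(n^{p-1}\log n)$ time per changed entry, after a polynomial-time set-up. The first bound is optimal among deterministic comparison-based routines with linear set-up time, already for $k=3$. For $p\ge2$ and $k\ge\max\{3,p\}$, the exponent $p-1$ is optimal under the OuMv$_p$ hypothesis. If violations below a fixed tolerance may be ignored, $O(\log n)$ time per changed entry suffices for every fixed $p$, for points of the linear relaxation.

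## 1 Motivation

A separation routine receives a point $x$ and looks for an inequality of a prescribed class that $x$ violates. For the clique inequalities of the three-index assignment polytope, the cost of one call went from $O(n^4)$ in Balas and Saltzman [3] to $O(n^3)$ in Balas and Qi [2]. Dokka, Mourtos and Spieksma [7, 8] reduced it to $O(T)$, where $T$ is the number of positive entries of $x$. This is the time needed to read the input.

However, a separation routine is usually called many times, and consecutive points may agree in most of their entries. Can the cost of a call be bounded in terms of the number $\Delta$ of entries that have changed since the previous call?

We show that it can. The first call costs $O(T)$, as in [7], and each later call costs
$$O(\min\{T,\ \Delta\log n\}).$$
The routine is deterministic and exact. It returns a most violated inequality, and it covers all clique inequalities for any fixed number $k$ of indices. For bounded $\Delta$, the cost of a call thus falls from at least linear in $n$ to logarithmic.

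Clique inequalities have right-hand side $p=1$. We treat all valid inequalities with nonnegative integer coefficients and a fixed right-hand side $p$, with the following results.

| Class | Time per changed entry | Lower bound |
|---|---|---|
| $p=1$, exact | $O(\log n)$ (Theorems 1, 2) | $\Omega(\log n)$ comparisons, for $k=3$ and linear set-up time (Theorem 4) |
| $p\ge2$, exact | $O(n^{p-1}\log n)$ (Theorem 1) | no exponent below $p-1$, for $k\ge\max\{3,p\}$ and polynomial set-up time, assuming OuMv$_p$ (Theorem 5) |
| any $p$, tolerance $\varepsilon$, points of the relaxation | $\varepsilon^{-O(1)}\log n$ (Theorem 3) | |

Section 2 reviews earlier work, Section 3 describes the model, and Section 4 describes the polytope. The algorithms are in Section 5 and the lower bounds in Section 6.

## 2 An overview of earlier work

### 2.1 Three indices

The two types of clique facets and the lifted odd-hole facets are due to Balas and Saltzman [3]. Gwan and Qi [11] found the bull and comb facets, and separate the bull facets with right-hand side 2 in $O(n^3)$ time. Dokka and Spieksma [9] give a further class with a polynomial separation algorithm.

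The closest work is [7, 8]. Theorems 1 and 2 of [7] give $O(T)$ algorithms for cliques of type I and type II, the second assuming that no inequality of type I is violated. Extensions to lifted 5-holes, and to the analogues of the two clique types for $k$ indices, are indicated there. From [2, 7] we take the idea of starting the search at a set of indices that carries large weight.

### 2.2 More indices

Clique facets for general $k$ are studied by Appa, Magos and Mourtos [1] and by Magos and Mourtos [14]. Chan and Lau [5] handle all clique inequalities of $k$-uniform hypergraph matching in polynomial time for fixed $k$. They use the theorem of Calczyńska-Karłowicz [4] that an intersecting family has a kernel of bounded size, and they enumerate all possible kernels. Our Lemma 1 is a version of this fact for right-hand side $p$, proved by the classical branching argument of Erdős and Lovász [10].

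### 2.3 Dynamic data structures

The algorithms above treat each point from scratch, and we know of no earlier update bounds for these separation problems. We use two tools from the literature on data structures. One is the descent through dyadic intervals that locates frequent items, as in Cormode and Muthukrishnan [6]. The other is the OMv conjecture of Henzinger et al. [12], together with its generalization OuMv$_p$ by Jin and Xu [13].

## 3 The idea

For a class $C$ of valid inequalities, we consider the following problem.

- INSTANCE: the positive entries of a vector $x\ge0$.
- UPDATE: replace one entry of $x$ by a nonnegative number.
- QUESTION: Does the current $x$ violate an inequality of $C$? If so, return one.

Updates and questions arrive online. Passing from one point to the next takes $\Delta$ updates, and the intermediate vectors need not be feasible. We write $T$ for the size of the current support.

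As in [7], arithmetic operations and comparisons on the entries of $x$ have unit cost. The only arithmetic we need is addition, subtraction and multiplication by constants. All other data occupy words of $O(\log n)$ bits. The numbers $k$ and $p$ are fixed, and hidden constants depend only on them.

The difficulty is that a violation can be arbitrarily small, so small entries cannot be discarded. We therefore build an inequality one index at a time, and compare the weight of a new index with the gap that remains to the optimum. At that scale there are only constantly many candidates, and they can be found in logarithmic time.

## 4 The $k$-index assignment polytope

Let $k\ge3$ and $n>p\ge1$. Let $I_1,\dots,I_k$ be disjoint $n$-sets with union $U$. A *tuple* is a set with exactly one element from each $I_h$, and a *partial tuple* is a subset of a tuple. The set of tuples is $V$. A *matching* is a set of pairwise disjoint tuples, and an *assignment* is a matching of size $n$.

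For $x\in\mathbb R^V_{\ge0}$ and $t\subseteq U$, put
$$d(t)=\sum_{e\in V:\ e\supseteq t}x_e .$$
We abbreviate $d(\{u\})$ to $d(u)$ and $t\cup\{w\}$ to $t+w$, and we write $x(F)=\sum_{e\in F}x_e$. The axial assignment polytope $P_I$ is the convex hull of the incidence vectors of assignments. Its linear relaxation is
$$P^n=\{x\ge0:\ d(u)=1\text{ for all }u\in U\}.$$
Every $x\in P^n$ has $T\ge n$.

*Remark 1* Any collection of at most $n$ pairwise disjoint partial tuples extends to pairwise disjoint tuples, by filling in unused elements in each $I_h$. Likewise, every matching extends to an assignment.

**Definition 1** The class $C_p$ consists of all $a\in\mathbb Z_{\ge0}^V$ such that $a\cdot x\le p$ is valid for $P_I$. We put $\beta_p(x)=\max\{a\cdot x: a\in C_p\}$.

By Remark 1, a vector $a\in\mathbb Z^V_{\ge0}$ lies in $C_p$ exactly when $a(M)\le p$ for every matching $M$. Thus $C_1$ consists of the incidence vectors of *cliques*, that is, of sets of pairwise intersecting tuples.

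For $k=3$ and $n\ge3$, the maximal cliques are of three kinds [3]:

- the sets of all triples containing one given element;
- the sets $Q(c)=\{e:|e\cap c|\ge2\}$, for $c\in V$ (*type I*);
- the sets $Q(c,c')$, for disjoint $c,c'\in V$, consisting of $c$ and the three triples with one element in $c$ and two in $c'$ (*type II*).

A *lifted 5-hole inequality* is $x(\{e:|e\cap R|\ge2\})\le2$, where $|R|=5$ and $R$ has one or two elements in each of the three index sets.

We need a short description of the inequalities that we return. For $t\subseteq S\subseteq U$, let $V(S,t)=\{e\in V:e\cap S=t\}$, and let $x(S,t)$ be the total weight of this set. Inclusion–exclusion gives
$$x(S,t)=\sum_{t\subseteq t'\subseteq S}(-1)^{|t'\setminus t|}\,d(t'). \tag{1}$$

**Definition 2** A *$p$-pattern* on $S\subseteq U$ assigns an integer $b(t)\ge0$ to each partial tuple $t\subseteq S$, such that $b(\emptyset)=0$ and $\sum_i b(t_i)\le p$ whenever the $t_i$ are pairwise disjoint. Its *value* is $\sum_t b(t)\,x(S,t)$.

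A $p$-pattern describes the vector $a\in C_p$ with $a_e=b(e\cap S)$, and its value is $a\cdot x$. We use the constants
$$N=p(pk)^k,\qquad L=kN,\qquad \theta=\frac1{pN(L+1)^k}.$$
A maximum over the empty set is taken to be 0.

**Lemma 1** *Let $a$ be coordinatewise maximal in $C_p$. For a partial tuple $t$, define*
$$\alpha(t)=p-\max\{a(M): M\text{ is a matching whose tuples are disjoint from }t\}.$$

*(i) The function $\alpha$ is monotone, $\alpha(\emptyset)=0$, and $\alpha(e)=a_e$ for all $e\in V$.*

*(ii) Pairwise disjoint partial tuples $t_i$ satisfy $\sum_i\alpha(t_i)\le p$.*

*(iii) There is a family $\mathcal K$ of at most $N$ partial tuples, each with $\alpha\ge1$, such that $\alpha(t)=\max\{\alpha(K):K\in\mathcal K,\ K\subseteq t\}$ for all $t$.*

*Proof* (i) Monotonicity is clear. Validity of $a$ gives $a_e\le\alpha(e)$. If this were strict, $a_e$ could be raised by one. If $\alpha(\emptyset)>0$, any coefficient could be raised by one.

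(ii) If the sum exceeds $p$, it already does so for at most $p+1\le n$ of the sets. Extend these to a matching $M$ by Remark 1. Then (i) gives $a(M)>p$, a contradiction.

(iii) Fix $j\in\{1,\dots,p\}$. We have $\alpha(t)\ge j$ exactly when $t$ meets $\bigcup M$ for every matching $M$ in the support of $a$ with $a(M)>p-j$. Each such $M$ has at most $p$ tuples, so $|\bigcup M|\le pk$.

Grow a tree of partial tuples from $\emptyset$. At a node $t$ with $\alpha(t)<j$, choose such an $M$ that $t$ misses. The children of $t$ are the partial tuples $t+w$ with $w\in\bigcup M$. Let $K$ be minimal with $\alpha(K)\ge j$. Every node that is a proper subset of $K$ has a child contained in $K$, so $K$ is a leaf. The tree has depth at most $k$, and hence at most $(pk)^k$ leaves.

Let $\mathcal K$ consist of these minimal sets for all $j$. A set $t$ with $\alpha(t)=j\ge1$ contains one of them with $\alpha(K)=j$, which proves the formula. $\square$

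We call the members of $\mathcal K$ *kernels*. For $\mathcal H\subseteq\mathcal K$, put $a^{\mathcal H}_e=\max\{\alpha(K):K\in\mathcal H,\ K\subseteq e\}$. Any tuple with $a_e^{\mathcal H}<a_e$ contains a kernel outside $\mathcal H$. Therefore
$$a\cdot x-a^{\mathcal H}\cdot x\ \le\ p\sum_{K\in\mathcal K\setminus\mathcal H}d(K). \tag{2}$$

## 5 Separating under updates

Subsection 5.1 gives a search of constant size that reaches an optimal inequality from a suitable start. Subsection 5.2 implements each step in $O(\log n)$ time. Subsections 5.3 and 5.4 give the separation routines.

### 5.1 Locating a most violated inequality

**Definition 3** A nonempty partial tuple $K$ is a *root* if $d(K)>0$ and $d(K)\ge\theta\,d(u)$ for all $u\in K$. For a nonempty partial tuple $t\subseteq S$, an element $w\notin S$ is *frequent for $(S,t)$* if
$$x(S+w,\,t+w)\ \ge\ \theta\,x(S,t)\ >\ 0 .$$

As $w$ ranges over one index set, the sets $V(S+w,t+w)$ are disjoint subsets of $V(S,t)$. Hence at most $k/\theta$ elements are frequent for $(S,t)$. If a root contains $u$, its other elements are frequent for $(\{u\},\{u\})$. Consequently, each element lies in $O(1)$ roots.

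---

**Algorithm 1** Exploring from a set $S_0$ with $1\le|S_0|\le pk$

Visit $S_0$, and return a recorded pattern of largest value. A visit to a set $S$ consists of three steps.

1. Compute $x(S,t)$ for all partial tuples $t\subseteq S$ that meet $S_0$.
2. Among the $p$-patterns on $S$ that vanish on all sets disjoint from $S_0$, record one of largest value.
3. If $|S|<L$, then for each $t$ of Step 1 and each $w$ that is frequent for $(S,t)$, visit $S+w$.

---

The depth and branching of the recursion are bounded, and so is the number of patterns in Step 2. Thus Algorithm 1 consists of $O(1)$ computations of a weight $x(S,t)$ or of its frequent elements, and $O(1)$ further work. It depends only on the entries of tuples that meet $S_0$.

For the next two lemmas, fix $x\ne0$ and choose $a\in C_p$ with $a\cdot x=\beta_p(x)$. Since $x\ge0$, we may take $a$ to be coordinatewise maximal. Let $\alpha$ and $\mathcal K$ be as in Lemma 1.

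**Lemma 2** *There are pairwise disjoint kernels $K_1,\dots,K_r$, with $r\le p$, that are roots and satisfy $\sum_i\alpha(K_i)=p$.*

*Proof* Let $u$ maximize $d(u)$, and put $D=d(u)>0$. Every member of $\mathcal H=\{K\in\mathcal K:d(K)\ge\theta D\}$ is a root. By (2),
$$a^{\mathcal H}\cdot x\ \ge\ a\cdot x-pN\theta D\ >\ a\cdot x-D .$$

Suppose that every collection of disjoint members of $\mathcal H$ has total $\alpha$-value at most $p-1$. Then $a^{\mathcal H}(M)\le p-1$ for every matching $M$. Add 1 to $a^{\mathcal H}_e$ for each tuple $e$ containing $u$. The result lies in $C_p$ and has value $a^{\mathcal H}\cdot x+D>\beta_p(x)$, a contradiction.

So some collection has total at least $p$, and Lemma 1(ii) gives equality. It has at most $p$ members, since kernels have $\alpha\ge1$. $\square$

**Lemma 3** *Started from $S_0=K_1\cup\dots\cup K_r$, Algorithm 1 returns a pattern of value $\beta_p(x)$.*

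*Proof* By Lemmas 1(ii) and 2, $\alpha$ vanishes on all sets disjoint from $S_0$. Let $Z$ be the union of the kernels, so that $S_0\subseteq Z$ and $|Z|\le L$.

Consider a visited set $S\subseteq Z$. The restriction of $\alpha$ to $S$ is one of the patterns examined in Step 2. It describes the vector $a^S\le a$ with $a^S_e=\alpha(e\cap S)$. Put
$$\sigma=a\cdot x-a^S\cdot x\ \ge\ 0 .$$
If $\sigma=0$, we are done. We show that if $\sigma>0$, the algorithm visits $S+w$ for some $w\in Z\setminus S$. Since $Z$ is finite, this proves the lemma.

Call a tuple $e$ *deficient* if $a_e^S<a_e$. By Lemma 1(iii), a deficient tuple contains a kernel $K\not\subseteq S$. Choose one such kernel for each deficient $e$, and group the deficient tuples by the pair $(K,e\cap S)$. There are at most $N(L+1)^k$ groups, and their total weight is at least $\sigma/p$. Hence some group $(K,t)$ has weight at least $\theta\sigma$. Let $e$ be a member of this group. Since $\alpha(e)>0$, the tuple $e$ meets $S_0$, and so does $t=e\cap S$.

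We claim that
$$x(S,t)\le\sigma. \tag{3}$$
Let $a'$ be obtained from $a^S$ by adding 1 on all of $V(S,t)$. A matching $M$ contains at most one member of $V(S,t)$, because $t\neq\emptyset$. If it contains none, then $a'(M)\le a(M)\le p$.

Suppose that it contains one, and let $t_1,\dots,t_m$ be the intersections of its other tuples with $S$. These sets are pairwise disjoint. They lie in $S\setminus t$, so they are also disjoint from $e$. As $e$ is deficient, $\alpha(t)+1\le\alpha(e)$. Lemma 1(ii) now gives
$$a'(M)=\alpha(t)+1+\sum_i\alpha(t_i)\ \le\ \alpha(e)+\sum_i\alpha(t_i)\ \le\ p .$$
Thus $a'\in C_p$. Optimality of $a$ yields $a^S\cdot x+x(S,t)\le a\cdot x$, which is (3).

Take any $w\in K\setminus S$. The group $(K,t)$ is contained in $V(S+w,t+w)$, so
$$x(S+w,t+w)\ \ge\ \theta\sigma\ \ge\ \theta\,x(S,t)\ >\ 0 .$$
Hence $w$ is frequent for $(S,t)$. Since $S$ is a proper subset of $Z$, we have $|S|<L$, and Step 3 visits $S+w$. $\square$

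### 5.2 Finding frequent elements

It is not enough to store, for each $t$, the few elements $w$ with largest $d(t+w)$. Their weight may come from tuples that meet $S\setminus t$, and $S$ is not known in advance. We store sums over intervals instead, since these can be subtracted.

**Lemma 4** *There is a data structure with $O(n+T)$ set-up time and memory that supports the following operations in $O(\log n)$ worst-case time each:*

*(a) change one entry of $x$;*

*(b) given $S$ with $|S|\le L$ and a nonempty partial tuple $t\subseteq S$, return $x(S,t)$ and all elements frequent for $(S,t)$.*

*Proof* Number each index set from $0$ to $n-1$ in binary. A *dyadic interval* $J\subseteq I_h$ is the set of elements with a given prefix. For $t$ disjoint from $I_h$, put $d(t,J)=\sum_{w\in J}d(t+w)$.

We keep the nonempty partial tuples $t$ with $d(t)>0$ in a balanced search tree, together with $d(t)$. For each such $t$ and each $I_h$ disjoint from $t$, we keep a compressed binary trie on the keys $\{w\in I_h:d(t+w)>0\}$. Each node stores the common prefix of the keys below it and the sum of their values $d(t+w)$.

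A tuple has $2^k$ subsets, so the total size is $O(T)$. For the set-up, radix sort the subsets of the tuples in the support. This gives all positive values $d(t)$ and all sorted key lists in $O(n+T)$ time. The search tree is built from its sorted list in linear time. Each trie is built in linear time as the Cartesian tree of the common prefix lengths of consecutive keys. These lengths are read from a table of size $O(n)$, indexed by the exclusive or of two keys.

Operation (a) changes $O(1)$ records of the search tree and $O(1)$ trie paths, each of length $O(\log n)$.

For (b), compute $x(S,t)$ from (1), and stop if it is zero. Otherwise fix an index set $I_h$ disjoint from $t$. For a dyadic interval $J\subseteq I_h$, let
$$y(J)=\sum_{w\in J\setminus S}x(S+w,t+w).$$
A tuple containing $w$ contains no other element of $I_h$. Hence inclusion–exclusion gives
$$y(J)=\sum_{t\subseteq t'\subseteq S\setminus I_h}(-1)^{|t'\setminus t|}\Big(d(t',J)-\sum_{s\in S\cap J}d(t'+s)\Big). \tag{4}$$

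Start with $J=I_h$ and repeatedly halve the intervals, keeping only those with $y(J)\ge\theta\,x(S,t)$. The function $y$ is nonnegative and additive, and $y(I_h)=x(S,t)$. So at most $1/\theta$ intervals survive on each level, and the surviving singletons are exactly the frequent elements of $I_h$.

It remains to evaluate (4) in constant time. We look up the $O(1)$ tries and values $d(t'+s)$ once. With each surviving $J$ and each $t'$, we keep a pointer to the trie node whose keys are exactly the keys lying in $J$, or a null pointer if there are none. This node stores $d(t',J)$. When $J$ is halved, either all keys of the node lie in one half, or its two children serve the two halves. The stored prefix tells which case holds. Each of the $O(\log n)$ levels therefore takes $O(1)$ time. $\square$

By Lemma 4, Algorithm 1 runs in $O(\log n)$ time. The roots containing a given element can be listed in the same time, since $d(K)=x(K,K)$.

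### 5.3 Exact separation

We keep a table indexed by $U^p$. Its cell $(u_1,\dots,u_p)$ holds the best output of Algorithm 1 over all starting sets $K_1\cup\dots\cup K_p$, where $K_i$ is a root containing $u_i$. The roots need not be distinct or disjoint. If there is no such choice, the cell holds the zero pattern. One cell can be computed in $O(\log n)$ time. A tournament tree over the cells keeps track of a cell of largest value.

---

**Algorithm 2** Changing the entry $x_e$

1. List the roots that meet $e$.
2. Change $x_e$ in the structure of Lemma 4.
3. List the roots that now meet $e$.
4. Let $A$ be the union of $e$ and all roots listed in Steps 1 and 3.
5. Recompute every cell $(u_1,\dots,u_p)$ with some $u_i\in A$, and repair the tournament tree.

---

**Lemma 5** *Algorithm 2 keeps the table correct and takes $O(n^{p-1}\log n)$ time.*

*Proof* Consider a cell with no $u_i$ in $A$. Every root containing some $u_i$, before or after the change, is disjoint from $e$. For a set $K$ disjoint from $e$, neither $d(K)$ nor any $d(u)$ with $u\in K$ changes. So the cell has the same starting sets as before. These are disjoint from $e$, so the runs of Algorithm 1 are unaffected, and the cell remains correct.

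Since $|A|=O(1)$, only $O(n^{p-1})$ cells are recomputed. Each costs $O(\log n)$, including its path in the tournament tree. $\square$

**Theorem 1** *Fix $k$ and $p$. For an arbitrary vector $x\ge0$, one can deterministically maintain $\beta_p(x)$, and a pattern of constant size that attains it, in $O(n^{p-1}\log n)$ worst-case time per update. Questions take $O(1)$ time, and the memory is $O(n^p+T)$. The set-up time is $O(n+T)$ for $p=1$, and $O(T+n^p\log n)$ in general.*

*Proof* The case $x=0$ is trivial. Otherwise, repeat the roots of Lemma 2 to obtain a list of length $p$, and choose an element $u_i$ of each. By Lemma 3, the cell $(u_1,\dots,u_p)$ has value $\beta_p(x)$. No cell has a larger value, since every $p$-pattern describes a member of $C_p$. Lemmas 4 and 5 now give all claims except the set-up time for $p=1$.

For that set-up, compute all $d(u)$ and the lists $\Lambda_u$ of support tuples containing $u$. The roots containing $u$ are found by $O(1)$ scans of $\Lambda_u$. In a run of Algorithm 1 from a root $K$, each weight $x(S,t)$ and its frequent elements are found by scanning the lists $\Lambda_u$ with $u\in K$. The scans use one array of counters indexed by $U$, and only the touched counters are reset.

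Each root is used for at most $k$ cells, and each element lies in $O(1)$ roots. The table is therefore filled in time $O(n+\sum_u|\Lambda_u|)=O(n+T)$. The tournament tree takes $O(n)$ time. $\square$

**Theorem 2** *Fix $k$, and let a sequence of points of $P^n$ be given online. For each point, one can find a most violated maximal clique inequality, or decide that none is violated. This takes $O(T)$ time from the support of the point, or $O(\Delta\log n)$ time from the $\Delta\ge1$ entries in which it differs from the previous point.*

*For $k=3$ and $n\ge3$, the same bounds hold for separating type I, and for separating type II when no inequality of type I is violated.*

*Proof* Apply Theorem 1 with $p=1$, using either a new set-up or $\Delta$ updates. Recall that $T\ge n$.

To obtain a maximal clique, raise the returned pattern $b$ until it is a maximal 1-pattern on its set $S$. This takes constant time and does not lower the value. The resulting $b$ is monotone and nonzero. Suppose that $b(e\cap S)=0$. By maximality, some $t$ with $b(t)=1$ is disjoint from $e$. By Remark 1, $t$ extends to a tuple disjoint from $e$, and this tuple belongs to the clique. So the clique is maximal.

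Let $k=3$. Points of $P^n$ satisfy the inequalities of the first kind of maximal clique. If no inequality of type I is violated, a violated maximal clique is therefore of type II.

Now suppose that $x(Q(c))>1$. Then some pair $S=\{u,v\}\subset c$ has $d(S)>1/3$, so $S$ is a root. Let $w$ be the third element of $c$. We have
$$x(Q(c))=d(S)+x(c,\{u,w\})+x(c,\{v,w\}).$$
One of the last two terms exceeds half of $1-d(S)=x(S,\{u\})=x(S,\{v\})$. Hence $w$ is frequent for $(S,\{u\})$ or for $(S,\{v\})$, and Algorithm 1 visits $c$ when started from $S$.

We keep a second table, in which Algorithm 1 starts only from two-element roots and records only the cliques $Q(c)$ of the triples $c$ that it visits. All members of such a clique meet the starting set, so Lemma 5 and the set-up analysis apply unchanged. This table yields a most violated inequality of type I whenever one exists. $\square$

### 5.4 Separation with a tolerance

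In this subsection we assume that $d(u)\le1$ for all $u$ at all times. When passing between two points of $P^n$, this is ensured by performing the decreases first.

**Theorem 3** *Fix $k$ and $p$, and let $0<\varepsilon\le1/2$. Under the assumption above, there is a deterministic routine that answers each question in $O(1)$ time in one of two ways:*

- *it returns a violated inequality $a\cdot x\le r$ with $r\le p$ and $a\in C_r$; or*
- *it correctly states that no such inequality is violated by $\varepsilon$ or more.*

*Starting from $x=0$ after an $O(n)$ set-up, it takes $\varepsilon^{-O(1)}\log n$ worst-case time per update and $O(n+T)$ memory.*

*Proof* Put $\lambda=\varepsilon/(pN)$. We maintain the values $d(t)$ as in Lemma 4. We also maintain the graph $H$ on $U$ whose edges are the pairs with $d(\{u,w\})\ge\lambda$. Its degrees are at most $k/\lambda$. Hence each element lies in $\varepsilon^{-O(1)}$ connected sets of size at most $L$.

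For each $u$, we examine these sets and store an $r$-pattern on one of them with $r\le p$ and value greater than $r$, if there is one. The elements with a stored pattern are kept in a doubly linked list. A question is answered from the head of the list.

Changing $x_e$ affects only edges of $H$ inside $e$, and only patterns on sets that meet $e$. So it suffices to treat again the $\varepsilon^{-O(1)}$ elements within distance $L$ of $e$. This gives the time bound.

It remains to show that the list is nonempty if $a\cdot x\ge r+\varepsilon$ for some $a\in C_r$ with $r\le p$. Take $a$ maximal, apply Lemma 1 with $r$ in place of $p$, and let $\mathcal H=\{K\in\mathcal K:d(K)\ge\lambda\}$. By (2), $a^{\mathcal H}\cdot x>r$.

Split $\mathcal H$ into the components $\mathcal H_1,\mathcal H_2,\dots$ of its intersection graph. Let $r_i$ be the largest total $\alpha$-value of disjoint members of $\mathcal H_i$. Kernels in different components are disjoint, so Lemma 1(ii) gives $\sum_i r_i\le r$. On the other hand,
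$$\sum_i a^{\mathcal H_i}\cdot x\ \ge\ a^{\mathcal H}\cdot x\ >\ r .$$
Thus $a^{\mathcal H_i}\cdot x>r_i$ for some $i$. The vector $a^{\mathcal H_i}$ is described by an $r_i$-pattern on $\bigcup\mathcal H_i$. This set has at most $L$ elements. It is connected in $H$, because any two elements of a kernel in $\mathcal H$ are adjacent. So the list is nonempty. $\square$

## 6 Lower bounds

### 6.1 Clique inequalities

Call a routine *comparison-based* if the entries of $x$ influence its control flow, addresses and returned indices only through comparisons between numbers computed from them. The routines of Section 5 are of this kind. The next proof is a reduction from sorting. It uses exponentially small entries, so it concerns this model and not bit complexity.

**Theorem 4** *Let $k=3$ and $n=4m+1$. Consider a deterministic comparison-based routine that returns a violated maximal clique inequality whenever an inequality of type I is violated. There is an instance with $T=O(n)$, followed by $O(n)$ updates and questions, on which the routine makes $\Omega(n\log n)$ comparisons, set-up included. The vector lies in $P^n$ at every question.*

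*Proof* Each index set consists of an element $0$ and $m$ blocks of four elements. We denote one fixed element of block $\ell$ by $\ell$. Put weight 1 on $(0,0,0)$, and weight $1/16$ on each of the 64 triples within each block. This gives a point of $P^n$.

Let $\zeta_1,\dots,\zeta_m$ be any ordering of $4^{-3},\dots,4^{-m-2}$. For each $\ell$:

- add $\zeta_\ell$ to the three *small* triples $(0,\ell,\ell)$, $(\ell,0,\ell)$ and $(\ell,\ell,0)$;
- subtract $\zeta_\ell$ from $(0,0,0)$;
- subtract $2\zeta_\ell$ from $(\ell,\ell,\ell)$.

The result lies in $P^n$, also when some $\zeta_\ell$ are replaced by zero. Suppose that $\sigma=\sum_\ell\zeta_\ell>0$. The largest $\zeta_\ell$ exceeds $3\sigma/4$, and all others are smaller than $\sigma/4$.

Only pairs of zeros have $d>1/3$. So if $Q(c)$ is violated, then $c$ has at least two zeros. The weight of $Q(c)$ is then $1-\sigma+2\zeta_\ell$ if the remaining coordinate is $\ell$, and $1-\sigma$ otherwise.

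A violated clique of type II contains a triple of weight above $1/4$, which must be $(0,0,0)$. Its other three triples have their zeros in different positions. Those of positive weight are small. Since they intersect, all small triples in the clique belong to the same $\ell$, and its weight is at most $1-\sigma+3\zeta_\ell$.

Thus an inequality of type I is violated, and every violated maximal clique identifies the index of the largest $\zeta_\ell$. We ask a question, replace this $\zeta_\ell$ by zero using five updates, and repeat until all are zero. The answers reveal the ordering.

The initial support is the same for all $m!$ orderings, and the positions of the updates are determined by earlier answers. Different orderings must therefore give different sequences of comparison outcomes. Some ordering requires at least $\log_3 m!=\Omega(n\log n)$ comparisons. $\square$

### 6.2 Larger right-hand sides

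In the problem OuMv$_p$, a set $E\subseteq[m]^p$ is preprocessed. Queries $A_1,\dots,A_p\subseteq[m]$ then arrive online, and each asks whether $E$ meets $A_1\times\dots\times A_p$.

The *OuMv$_p$ hypothesis* [13, Hypothesis 1.4] states that, for all $c,\gamma>0$, no word-RAM algorithm with polynomial preprocessing time answers $m^c$ queries in total time $O(m^{c+p-\gamma})$. For $p=2$ it is equivalent to the OMv conjecture [12]. Only Theorem 5 depends on this hypothesis.

Let $p\ge2$, and put $q=p-1$, $\sigma=1/(2pm)$ and $\eta=\sigma/m^p$. Let $W$ consist of the vertices
$$z,\qquad c_j,\qquad s_r,\qquad u_{jl},\qquad v_{jl}\qquad (j\in[q],\ \ l,r\in[m]).$$
Given $A_1,\dots,A_q$ and $r^*\in[m]$, call $(j,l)$ *active* if $l\in A_j$. We define a hypergraph on $W$ with the following edge weights $y$.

| Edge | Weight |
|---|---|
| $\{z,c_j\}$ | $1/p$ |
| $\{z,s_r\}$ | $1/p$ if $r=r^*$, otherwise $0$ |
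| $\{u_{jl},v_{jl}\}$ | $1-\sigma$ if $(j,l)$ is active, otherwise $0$ |
| $\{v_{jl},c_j\}$ | $\sigma$ if $(j,l)$ is active, otherwise $0$ |
| $\{u_{1l_1},\dots,u_{ql_q},s_r\}$ for $(l_1,\dots,l_q,r)\in E$ | $\eta$ |

The edges in the first four rows form a tree. We call the others *$E$-edges*. Their total weight $\tau$ satisfies $\tau\le\sigma\le1/4$. Every vertex has weighted degree $\deg_y\le1$, and the vertices $c_j$ and $s_r$ have weighted degree at most $3/4$.

**Lemma 6** *If $E$ meets $A_1\times\dots\times A_q\times\{r^*\}$, there is a set $\mathcal F$ of edges with $y(\mathcal F)>p$ that contains no $p+1$ disjoint edges. Otherwise, $y$ is a convex combination of incidence vectors of matchings of the hypergraph.*

*Proof* In the first case, take a common member $(l_1,\dots,l_q,r^*)$, with $E$-edge $g$. Let $\mathcal F$ consist of $g$ and the edges of positive weight at the $p$ vertices $z,v_{1l_1},\dots,v_{ql_q}$. Then $y(\mathcal F)=p+\eta$.

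A matching of size $p+1$ in $\mathcal F$ would contain $g$ and one edge at each of these vertices. The edge $g$ forces the choice $\{v_{jl_j},c_j\}$ for every $j$. Then $s_{r^*}$ and all $c_j$ are covered, so no edge at $z$ is available.

In the second case, we extend each $E$-edge $g=\{u_{1l_1},\dots,u_{ql_q},s_r\}$ to a matching $M_g$:

- For each active $(j,l)$, add $\{v_{jl},c_j\}$ if $l=l_j$, and add $\{u_{jl},v_{jl}\}$ otherwise.
- If some $(j,l_j)$ is inactive, add $\{z,c_j\}$ for one such $j$. Otherwise $r\ne r^*$, and we add $\{z,s_{r^*}\}$.

Let $y'=y-\eta\sum_g\chi(M_g)$, where $\chi$ denotes the incidence vector. Then $y'$ vanishes on the $E$-edges. It is nonnegative, since every tree edge used has weight at least $\sigma\ge\tau$.

All degrees of $y'$ are at most $1-\tau$. Indeed, $z$ and the active $u_{jl},v_{jl}$ are covered by every $M_g$. The inactive ones have degree zero in $y'$, and the remaining vertices have degree at most $3/4$. So $y'/(1-\tau)$ is a fractional matching in a tree. By integrality of the bipartite matching polytope, it is a convex combination of matchings, and hence so is $y$. $\square$

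**Theorem 5** *Let $p\ge2$, $k\ge\max\{3,p\}$ and $\gamma>0$, and assume the OuMv$_p$ hypothesis. No word-RAM routine with polynomial set-up time separates $C_p$ in $O(n^{p-1-\gamma})$ amortized time per update and question. This holds even if the routine only has to distinguish points of $P_I$ from points of $P^n$ with $\beta_p(x)>p$. For $k=3$ and $p=2$, it also holds for the lifted 5-hole inequalities alone.*

*Proof* We embed the hypergraph in the assignment problem of order $n=|W|=\Theta(m)$. First choose a colouring $\kappa:W\to[k]$ that is injective on every edge.

- For $p=2$, give colour 1 to $c_1$ and the $u_{1l}$, colour 2 to the $v_{1l}$ and the $s_r$, and colour 3 to $z$.
- For $p\ge3$, give colour $j$ to $u_{jl}$, a colour in $[q]\setminus\{j\}$ to $v_{jl}$, colour $p$ to the $c_j$ and the $s_r$, and colour 1 to $z$.

Let each $I_h$ be a copy of $W$, so that tuples are words in $W^k$. For each edge $F$, choose a word $e^F\in F^k$ that has every $v\in F$ in position $\kappa(v)$. Apply the powers of a cyclic permutation of $F$ to the letters of $e^F$. This gives a matching $B_F$ of $|F|$ tuples, which covers exactly the copies of the vertices of $F$. Define
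$$x=\sum_F y_F\,\chi(B_F)+\sum_{v\in W}\big(1-\deg_y(v)\big)\,\chi(\{(v,\dots,v)\}).$$
Then $x\in P^n$. Each word of $B_F$ uses exactly the letters of $F$, so $x_{e^F}=y_F$.

The map $y\mapsto x$ is affine and sends matchings to assignments. In the second case of Lemma 6, we therefore have $x\in P_I$.

If two edges $F,F'$ share a vertex $v$, then $e^F$ and $e^{F'}$ agree in position $\kappa(v)$. In the first case of Lemma 6, the inequality $\sum_{F\in\mathcal F}x_{e^F}\le p$ is therefore valid and violated. For $k=3$ and $p=2$, the set $\mathcal F$ is a 5-cycle. Let $R$ contain, for each vertex $v$ of this cycle, the copy of $v$ in $I_{\kappa(v)}$. Every $e^F$ with $F\in\mathcal F$ has at least two elements in $R$, so the lifted 5-hole inequality of $R$ is violated.

To answer a query $A_1,\dots,A_p$, we install $A_1,\dots,A_q$, let $r^*$ run through $A_p$, and ask one question for each value. Switching a pair $(j,l)$ or moving $r^*$ changes $O(1)$ entries of $x$. So a query takes $O(m)$ updates and questions. All entries are integer multiples of $\eta$ and fit in $O(1)$ words.

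We may assume $\gamma\le1$. The supposed routine would then answer queries in $O(m^{p-\gamma})$ amortized time, contradicting the hypothesis. $\square$

On inputs whose entries have a common denominator polynomial in $n$, as here, the routine of Theorem 1 runs on a word RAM within its stated bounds. Theorems 1 and 5 thus give the same exponent in the same model.

## 7 Conclusion

The $O(T)$ bound of [7] is needed only for the first call. After that, exact separation of all clique inequalities costs $O(\log n)$ per changed entry, for any fixed number of indices. Under the OMv conjecture, no such bound is possible for right-hand side 2. The obstruction comes from very small violations, since any fixed tolerance removes it.

These results are asymptotic. The constants in Algorithm 1 are very large, we have made no computational tests, and for cliques the gain over a fresh call requires $\Delta=o(T/\log n)$. Two questions remain open. The first is the correct exponent when $p>k$, where the construction of Theorem 5 does not apply. The second is whether clique inequalities can be separated exactly in constant time per update when the entries have $O(\log n)$ bits.
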